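# Ridge Leverage Score Sampling via an Identity for Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cohen, Musco, and Musco on ridge leverage scores: sampling $O(k\log k/\epsilon^2)$ columns by these scores preserves the cost of every rank $k$ projection, sampling $O(k\log k/\epsilon)$ columns gives a $(1+\epsilon)$ column subset, and the scores are monotonic under column additions.

Earlier proofs of cost preservation split a matrix into two pieces and then control their interaction. We use a linear identity between orthogonal projections, and no interaction term arises. The proof allows overestimated scores, any failure probability, and both standard sampling schemes. The one concentration inequality that it needs is proved from scratch.

## 1 Introduction

Many low-rank approximation problems on a matrix $A\in\mathbb R^{n\times d}$ can be solved from a small weighted sample of its columns $a_1,\dots,a_d$. Cohen, Musco, and Musco [CMM, CMM17] showed that good sampling probabilities are given by the *ridge leverage scores*

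$$\tau_i=a_i^T(AA^T+\lambda I)^+a_i,\qquad \lambda=\|A-A_k\|_F^2/k,$$

where $A_k$ is a best rank $k$ approximation of $A$. Scores of this form had been used for kernel ridge regression in [AM15].

Their analysis has two stages. Matrix concentration first shows that the sample $C$ satisfies $CC^T+\lambda I\approx AA^T+\lambda I$. This estimate is then converted into relative error bounds in the Frobenius norm. The conversion is the difficult stage. The estimate permits additive error $\epsilon\lambda$ in every direction, and a projection cost sums over $n-k$ directions, but we can afford to pay that error only $O(k)$ times.

### 1.1 Our Contributions

We carry out the conversion in a few lines and give a complete proof of the following theorem. Informally, a sample has *rate* $s$ if it oversamples the scores by a factor of at least $s$ (Section 2.4). With exact scores it has $O(ks)$ columns.

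**Theorem 1** (Ridge Leverage Score Sampling [CMM, CMM17]). *Let $k\ge1$ be an integer, let $\epsilon,\delta\in(0,1)$, and let $C$ be a sample of rate $s$ from $A$.*

1. *If $s\ge 288\,\epsilon^{-2}\ln(10k/\delta)$, then with probability at least $1-\delta$, $C$ is a $(1\pm\epsilon)$ projection-cost preserving sample.*
2. *If $s\ge\max\{32\ln(10k/\delta),\ 8\epsilon^{-1}\lceil\log_2(2/\delta)\rceil\}$, then with probability at least $1-\delta$, $C$ is a $(1+\epsilon)$ column subset.*
3. *If columns are appended to $A$ and $\lambda$ is recomputed, no original column's score increases.*

For $\delta=1/\mathrm{poly}(k)$, the sample sizes are $O(k\log k/\epsilon^2)$ and $O(k\log k/\epsilon)$, as stated in [CMM]. For constant $\delta$, the second is $O(k\log k+k/\epsilon)$. Our contribution is the proof. We do not revisit the recursive and streaming algorithms that [CMM17] builds on this theorem.

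### 1.2 Why Another Proof?

**Head/tail arguments create a cross term.** The proof in [CMM17] divides the singular directions of $A$ at the threshold $\sigma_j^2=\lambda$. Its simplified exposition [MM20, Theorem 9] needs separate claims for the head, the tail, and their cross term. The last uses a pseudoinverse, the Cauchy–Schwarz inequality, and a specially scaled test vector for each head direction. A second route [CEM+15, CYD19], also presented in [MM20, Theorem 2], requires four conditions on the sketch, two of which are approximate matrix multiplication bounds.

**Comparing with the optimal projection helps.** The closest earlier work is by Woodruff and Yasuda [WY25], whose treatment of $\ell_p$ costs includes a new proof of an $\tilde O(k/\epsilon^2)$ bound for $p=2$. For a query projection $X$ and an optimal projection $X_*$, they write

$$(I-X)A=(X_*-X)A+(I-X_*)A.$$

The first piece has low rank and the second is fixed. The pieces need not be orthogonal, and their sum is handled by passing from subspace embeddings to affine embeddings [WY25, Section 1.4.3]. Their Remark 1.8 also describes joining the query subspace to a fixed subspace, of dimension $k/\epsilon^2$ when $p=2$.

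**A signed sum of projections removes the interaction.** We also compare with $X_*$ and join two subspaces. If $R$ projects onto the sum of the ranges of $X$ and $X_*$, then

$$I-X=(I-X_*)+(R-X)-(R-X_*).\tag{1}$$

Every term is itself an orthogonal projection, and sampling error is a *linear* function of the projection. The first term is fixed, so its error is a single scalar sum. The other two have rank at most $k$, so the spectral estimate applies to them directly. This replaces the threshold, the cross term, the matrix multiplication bounds, and the affine embedding.

### 1.3 Techniques and Paper Layout

**Background (Section 2).** We define the guarantees and sampling schemes, and bound the sum of the scores as in [CMM17].

**Sampling Bounds (Section 3).** We derive the spectral estimate of [CMM17] and deduce cost preservation from (1). For column subsets we combine two known ideas. One is that a spectral estimate controls the directions missed by a sample, which is recorded as folklore in [CD26, Lemma 3.3]. The other is the second moment estimator of [FKV04], which also underlies adaptive sampling [DRVW06], amplified by independent repetition. We claim no novelty for these ingredients. Combining them directly makes part 2 independent of part 1.

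**Monotonicity (Section 4).** We give the argument of [CMM] in variational form.

**Concentration (Appendix A).** The original proof cites an intrinsic dimension matrix Bernstein inequality [HKZ12, Min17, Tro15]. We prove the case we need by the exchangeable pairs method of [MJC+14]. As in [HKZ12, Min17], a test function that vanishes at zero removes the ambient dimension. Readers who accept the standard inequality can skip this appendix.

## 2 Technical Background

### 2.1 Low-rank Approximation

All projections are orthogonal. We write $M^+$ for the pseudoinverse and $\preceq$ for the positive semidefinite order. Recall that $\operatorname{tr}(PM)\le\operatorname{tr}(PM')$ when $P\succeq0$ and $M\preceq M'$.

Theorem 1 is trivial for $A=0$, so assume $A\neq0$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $U_k$ and $V_k$ hold the top $\min(k,\operatorname{rank}A)$ left and right singular vectors. Put $X_*=U_kU_k^T$, so that $A_k=X_*A=AV_kV_k^T$. Define

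$$T=\|A-A_k\|_F^2=\sum_{j>k}\sigma_j^2,\qquad \lambda=T/k,\qquad W=AA^T+\lambda I.$$

By the Eckart–Young theorem, $T$ is the minimum of $\|A-XA\|_F^2$ over projections $X$ of rank at most $k$. We allow $T=0$.

### 2.2 Sampling Guarantees

**Definition 2** (Column Subset). A matrix $C$ of possibly rescaled columns of $A$ is a $(1+\epsilon)$ *column subset* if $\|A-CQ\|_F^2\le(1+\epsilon)T$ for some $Q$ of rank at most $k$.

In particular, this implies $\|A-CC^+A\|_F^2\le(1+\epsilon)T$.

**Definition 3** (Projection-Cost Preserving Sample). Such a matrix $C$ is a $(1\pm\epsilon)$ *projection-cost preserving sample* if every projection $X$ of rank at most $k$ satisfies

$$\Big|\,\|C-XC\|_F^2-\|A-XA\|_F^2\,\Big|\le\epsilon\|A-XA\|_F^2.$$

### 2.3 Ridge Leverage Scores

Set $b_i=(W^+)^{1/2}a_i$. Since $a_i$ lies in the range of $W$,

$$a_i=W^{1/2}b_i,\qquad \tau_i=\|b_i\|_2^2.$$

**Lemma 4.** *We have $\sum_i b_ib_i^T\preceq I$ and $1\le\sum_i\tau_i\le2k$.*

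*Proof.* The nonzero eigenvalues of $\sum_ib_ib_i^T$ are $\sigma_j^2/(\sigma_j^2+\lambda)\le1$ for $j\le\operatorname{rank}A$, and they sum to $\sum_i\tau_i$. Those with $j\le k$ contribute at most $k$. If there are others, then $\lambda>0$ and they contribute at most $T/\lambda=k$. For the lower bound, every denominator is at most $\sigma_1^2+T\le\|A\|_F^2$. ∎

### 2.4 Sampling Schemes

A *sample of rate $s$* is a matrix $C$ produced in either of two ways.

- **(a) Independent sampling.** Fix probabilities $p_i\ge\min(1,s\tau_i)$. Independently for each $i$, include $a_i/\sqrt{p_i}$ with probability $p_i$.
- **(b) Sampling with replacement.** Fix a distribution $p$ and an integer $t$ with $tp_i\ge s\tau_i$ for all $i$. Draw $t$ independent indices from $p$, and include $a_i/\sqrt{tp_i}$ for each draw of $i$.

Any column with $p_i=0$ is zero, and we discard it. In both schemes $CC^T=\sum_iw_ia_ia_i^T$, where the *weight* $w_i$ is the number of times $i$ is selected, divided by the expectation of that number. Thus $\mathbb Ew_i=1$.

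Given overestimates $\tilde\tau_i\ge\tau_i$, we can take $p_i=\min(1,s\tilde\tau_i)$ in (a), or $p_i\propto\tilde\tau_i$ and $t=\lceil s\sum_i\tilde\tau_i\rceil$ in (b). With exact scores, Lemma 4 shows that (b) selects at most $\lceil2ks\rceil$ columns and that (a) selects at most $2ks$ in expectation.

## 3 Core Sampling Results

Both guarantees use the following standard inequality, proved in Appendix A.

**Lemma 5** (Concentration). *Let $s,r>0$. Let $Y_1,\dots,Y_m$ be independent random symmetric matrices, each taking finitely many values, with $0\preceq Y_j\preceq I/s$. Suppose that $G=\sum_j\mathbb EY_j$ satisfies $G\preceq I$ and $\operatorname{tr}G\le r$. Then, for $0<\eta\le1$,*

$$\Pr\Big[\big\|\textstyle\sum_jY_j-G\big\|_2\ge\eta\Big]\le(2r+1)e^{-s\eta^2/8}.$$

Suppose that fixed vectors $x_1,\dots,x_d$, of any dimension, satisfy $\|x_i\|_2^2\le\tau_i$ and $\sum_ix_ix_i^T\preceq I$. Then a sample of rate $s$ satisfies

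$$\Pr\Big[\big\|\textstyle\sum_i(w_i-1)x_ix_i^T\big\|_2\ge\eta\Big]\le5k\,e^{-s\eta^2/8}.\tag{2}$$

To see this, apply Lemma 5 with $r=2k$. In scheme (a), use the summands $w_ix_ix_i^T$ with $p_i<1$, since the other indices contribute no error. In scheme (b), use one summand per draw, equal to $x_ix_i^T/(tp_i)$ when $i$ is drawn.

From now on, write $E=CC^T-AA^T$.

**Theorem 6** (Additive-Multiplicative Spectral Approximation). *For $0<\eta\le1$, with probability at least $1-5ke^{-s\eta^2/8}$,*

$$-\eta W\preceq E\preceq\eta W.\tag{3}$$

*Proof.* Apply (2) with $x_i=b_i$, and note that $E=W^{1/2}\big(\sum_i(w_i-1)b_ib_i^T\big)W^{1/2}$. ∎

### 3.1 Projection-Cost Preserving Sampling

For any projection $P$, we have $\|PC\|_F^2-\|PA\|_F^2=\operatorname{tr}(PE)$. We therefore need to bound $\operatorname{tr}((I-X)E)$. The main step shows that this quantity hardly depends on $X$.

**Lemma 7** (Comparison with the Optimum). *If (3) holds, then every projection $X$ of rank at most $k$ satisfies*

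$$\big|\operatorname{tr}((I-X)E)-\operatorname{tr}((I-X_*)E)\big|\le4\eta\|A-XA\|_F^2.$$

*Proof.* Let $R$ project onto $\operatorname{range}X+\operatorname{range}X_*$, and let $Z$ be either $X$ or $X_*$. The range of $R$ contains that of $Z$ and has at most $k$ more dimensions. So $R-Z$ is a projection of rank at most $k$, and $R-Z\preceq I-Z$. By (3),

$$|\operatorname{tr}((R-Z)E)|\le\eta\operatorname{tr}((R-Z)W)\le\eta\big(\|A-ZA\|_F^2+k\lambda\big)\le2\eta\|A-XA\|_F^2.$$

The last step uses $k\lambda=\|A-X_*A\|_F^2\le\|A-XA\|_F^2$. Now multiply (1) by $E$ and take traces. ∎

It remains to preserve the cost of the single projection $X_*$.

*Proof of Theorem 1, part 1.* Set $\eta=\epsilon/6$. We claim that, with probability at least $1-5ke^{-s\eta^2/8}$,

$$|\operatorname{tr}((I-X_*)E)|\le2\eta T.\tag{4}$$

If $T=0$, then $(I-X_*)a_i=0$ for all $i$, and (4) always holds. Otherwise, $\|(I-X_*)W^{1/2}\|_2^2=\sigma_{k+1}^2+\lambda\le2T$, so

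$$\|(I-X_*)a_i\|_2^2=\|(I-X_*)W^{1/2}b_i\|_2^2\le2T\tau_i.$$

The scalars $x_i=\|(I-X_*)a_i\|_2/\sqrt{2T}$ thus satisfy $x_i^2\le\tau_i$ and $\sum_ix_i^2=1/2$. Since $\operatorname{tr}((I-X_*)E)=2T\sum_i(w_i-1)x_i^2$, the claim is (2) in dimension one.

Both (3) and (4) hold except with probability at most $10ke^{-s\epsilon^2/288}\le\delta$. When they do, Lemma 7 gives, for all $X$ of rank at most $k$ simultaneously,

$$|\operatorname{tr}((I-X)E)|\le4\eta\|A-XA\|_F^2+2\eta T\le\epsilon\|A-XA\|_F^2.\qquad∎$$

### 3.2 Column Subset Selection

Here we need (3) only with $\eta=1/2$. The dependence on $\epsilon$ comes from a variance calculation.

*Proof of Theorem 1, part 2.* Let $N=I-CC^+$ and $Q=C^+A_k$, which has rank at most $k$. The two terms of $A-CQ=(A-A_k)+NA_k$ have orthogonal row spaces, so

$$\|A-CQ\|_F^2=T+\|NAV_k\|_F^2.$$

We show that the last term is at most $\epsilon T$.

**Reduction to a sampling error.** By Theorem 6, (3) holds with $\eta=1/2$ except with probability at most $\delta/2$. Since $NC=0$, it implies

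$$NWN=\lambda N-NEN\preceq\lambda N+\tfrac12NWN,$$

and hence $\|NW^{1/2}\|_2^2\le2\lambda$.

Let $v_i^T$ be the $i$th row of $V_k$, and for $u\in\mathbb R^d$ put $D(u)=\sum_i(1-u_i)b_iv_i^T$. If $u$ is supported on the selected indices, then $u_iNa_i=0$ for all $i$, so $NAV_k=NW^{1/2}D(u)$. On the event above, every such $u$ therefore satisfies

$$\|NAV_k\|_F^2\le2\lambda\|D(u)\|_F^2.\tag{5}$$

**Variance.** Suppose $u$ is the weight vector of a sample of rate $s'$. Then $D(u)$ is a centered sum of independent terms, so their variances add. In terms of that sample's parameters, $\mathbb E\|D(u)\|_F^2$ is at most $\sum_{i:p_i<1}\tau_i\|v_i\|_2^2/p_i$ in scheme (a), and at most $\sum_i\tau_i\|v_i\|_2^2/(tp_i)$ in scheme (b). In either case,

$$\mathbb E\|D(u)\|_F^2\le\|V_k\|_F^2/s'\le k/s'.\tag{6}$$

**Amplification.** Let $L=\lceil\log_2(2/\delta)\rceil$. The selected indices contain $L$ independent samples of rate $s/(2L)$:

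- In scheme (a), generate the selected set as the union of $L$ independent samples with probabilities $q_i=1-(1-p_i)^{1/L}$. This gives the correct distribution. If $p_i=1$ then $q_i=1$, and otherwise $q_i\ge p_i/L\ge s\tau_i/L$.
- In scheme (b), Lemma 4 gives $t\ge s\sum_i\tau_i\ge s\ge L$. Take $L$ disjoint groups of $\lfloor t/L\rfloor\ge t/(2L)$ draws.

By (6) and Markov's inequality, each of the $L$ weight vectors satisfies $\|D(u)\|_F^2\le4kL/s$ with probability at least $1/2$. So at least one does, except with probability at most $2^{-L}\le\delta/2$. A union bound and (5) give, with probability at least $1-\delta$,

$$\|NAV_k\|_F^2\le8Lk\lambda/s=8LT/s\le\epsilon T.\qquad∎$$

**Remark** (Sample size). With exact scores, scheme (a) selects at most $4ks$ columns except with probability $3e^{-ks/4}$. This is Lemma 5 for the selection indicators divided by $2ks$, with $r=\eta=1$ and $2ks$ in place of $s$.

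## 4 Monotonicity of the Scores

*Proof of Theorem 1, part 3.* Because $a_i$ lies in the range of $W\succeq0$, completing the square gives

$$\tau_i=a_i^TW^+a_i=\max_{y\in\mathbb R^n}\big(2a_i^Ty-y^TWy\big).$$

Appending a column $a$ adds $aa^T\succeq0$ to $AA^T$. It also adds $\|(I-X)a\|_2^2\ge0$ to the cost of every projection $X$, so the minimum cost $T$ cannot decrease. The new matrix $W'$ therefore satisfies $W'\succeq W$. The same formula holds for $W'$, and its maximum is no larger. ∎

## A Proof of the Concentration Bound

We prove Lemma 5. Throughout, $\theta\ge0$.

**A trace inequality.** The mean of a convex function over an interval is at most the mean of its endpoint values. Applied to $\cosh$, this gives, for real $x$ and $y$,

$$(x-y)(\sinh\theta x-\sinh\theta y)\le\tfrac\theta2(x-y)^2(\cosh\theta x+\cosh\theta y).$$

Let $H$ and $K$ be symmetric, with eigenvalues $x_\alpha$ and $y_\beta$ and orthonormal eigenbases $g_\alpha$ and $h_\beta$. For any function $F$,

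$$g_\alpha^T(F(H)-F(K))h_\beta=(F(x_\alpha)-F(y_\beta))\,g_\alpha^Th_\beta.$$

So multiplying the scalar inequality at $(x_\alpha,y_\beta)$ by $(g_\alpha^Th_\beta)^2$ and summing over $\alpha,\beta$ yields

$$\operatorname{tr}\big[(H-K)(\sinh\theta H-\sinh\theta K)\big]\le\tfrac\theta2\operatorname{tr}\big[(H-K)^2(\cosh\theta H+\cosh\theta K)\big].\tag{7}$$

**A differential inequality.** Put $S=\sum_jY_j-G$ and

$$f(\theta)=r+\mathbb E\operatorname{tr}(\cosh\theta S-I).$$

Let $Y_j'$ be a copy of $Y_j$ independent of everything else, and put $S_j=S-Y_j+Y_j'$. Swapping $Y_j$ and $Y_j'$ preserves the joint distribution and exchanges $S$ with $S_j$. Hence

$$\begin{aligned}
f'(\theta)=\mathbb E\operatorname{tr}[S\sinh\theta S]
&=\sum_j\mathbb E\operatorname{tr}\big[(Y_j-Y_j')\sinh\theta S\big]\\
&=\frac12\sum_j\mathbb E\operatorname{tr}\big[(S-S_j)(\sinh\theta S-\sinh\theta S_j)\big]\\
&\le\frac\theta2\sum_j\mathbb E\operatorname{tr}\big[(Y_j-Y_j')^2\cosh\theta S\big]\\
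&\le\frac\theta s\,\mathbb E\operatorname{tr}\big[(S+2G)\cosh\theta S\big].
\end{aligned}$$

The first line uses the independence of $Y_j'$ and $S$. The second uses the swap, and the third uses (7) and the swap. The fourth uses

$$(Y_j-Y_j')^2\preceq2Y_j^2+2(Y_j')^2\preceq\tfrac2s(Y_j+Y_j')$$

and then averages over $Y_j'$.

Since $\mathbb ES=0$ and $x(\cosh\theta x-1)\le x\sinh\theta x$ for all real $x$,

$$\mathbb E\operatorname{tr}[S\cosh\theta S]=\mathbb E\operatorname{tr}[S(\cosh\theta S-I)]\le f'(\theta).$$

Since $G\preceq I$, $\operatorname{tr}G\le r$, and $\cosh\theta S\succeq I$,

$$\mathbb E\operatorname{tr}[G\cosh\theta S]=\operatorname{tr}G+\mathbb E\operatorname{tr}[G(\cosh\theta S-I)]\le f(\theta).$$

Thus $f'\le(\theta/s)(f'+2f)$. For $\theta\le s/2$ this gives $f'/f\le4\theta/s$. Integrating from $f(0)=r$, we obtain $f(\theta)\le re^{2\theta^2/s}$ on that interval.

**The tail bound.** Let $\rho=\Pr[\|S\|_2\ge\eta]$, and take $\theta=s\eta/4$ and $z=s\eta^2/8$. The quantity $\operatorname{tr}(\cosh\theta S-I)$ is nonnegative, and it is at least $\cosh2z-1$ when $\|S\|_2\ge\eta$. By Markov's inequality,

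$$\rho\,(\cosh2z-1)\le f(\theta)-r\le r(e^z-1).$$

Finally, $\cosh2z-1=\frac12(e^z-e^{-z})^2\ge\frac12(e^z-1)^2$. So $\rho(e^z-1)\le2r$, and therefore $\rho e^z\le2r+\rho\le2r+1$. ∎
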